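# Robust and Efficient Synchronization over Every Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from pairwise measurements, as in rank aggregation or pose estimation, is exposed to adversarial corruption. Known efficient methods need a dense measurement graph, a vanishing corruption rate, or a special group of labels. We propose *Pull-based Synchronization (PullSync)*, which needs none of these. On every sufficiently good expander, it finds **all** labelings that violate at most a $1/2-\eta$ fraction of the measurements at each node. We show that their number, up to a global shift, is bounded by a function of $\eta$ alone. Below $1/4$ there is at most one, and both thresholds are optimal. PullSync only multiplies and compares labels, so it applies to any group, finite or not. It runs in almost linear time on Erdős–Rényi graphs, down to logarithmic degree. For real labels it also tolerates noise, which answers a question of Agarwal et al. (2020) on robust rank aggregation.

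## 1 Introduction

Many learning tasks ask for unknown labels $g_1,\dots,g_n$ in a group, given measurements of $g_ig_j^{-1}$ on the edges of a graph. The labels are real scores in rank aggregation, permutations in multi-object matching, and rotations, rigid motions or projective maps in vision. This task is called *group synchronization*. Wrong measurements can be consistent with one another, because of collusion among voters or symmetries in a scene, so it is natural to treat them as adversarial.

On dense graphs, short cycles expose corrupted edges (Lerman and Shi, 2022). Sparse graphs need far fewer measurements, but have almost no short cycles. For ranking on random graphs of degree $d$, Agarwal et al. (2020) showed that scores are identifiable up to a corrupted fraction of $1/4$ per node. Their efficient algorithm tolerates only $O(\log d/\log n)$, and they left the gap open. For general groups, to our knowledge, no efficient algorithm was known to tolerate a constant fraction at logarithmic degree. Nor do we know of an algorithm, for any nontrivial group, that lists the possible answers on such graphs up to $1/2$.

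We resolve these questions with an algorithm that echoes the principle behind Robust Pull-based Epidemic Learning (El Mrini et al., 2025): a node that pulls from a few random peers can aggregate almost as robustly as one that hears from everyone. The principle is relevant because, relative to the true labels, an honest edge forwards a neighbor's state unchanged. A corrupted edge acts like a Byzantine sender, which may tell each receiver something different.

The obstacle is that a node has no edge to a random peer. It must pull along a path, and on a sparse graph almost every long path contains a corrupted edge. We overcome this with a *virtual pull*, a signed combination of random walks. Its mean carries the corruption of a single hop, while its variance is bounded independently of the graph size and of the group.

**Contributions.**

- **An algorithm for every group.** PullSync needs no representation, metric, compactness or initialization.
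- **Optimal guarantees.** It lists all solutions at every corruption rate below $1/2$, and recovers the unique one below $1/4$. On Erdős–Rényi graphs with $m$ edges it takes time $m^{1+o(1)}$.
- **Noisy rank aggregation.** For real scores, the same two thresholds hold when honest measurements are noisy.

## 2 Related Work

**Robust synchronization.** Lerman and Shi (2022) treat compact groups and need every edge to lie in short cycles, most of them clean. Li et al. (2024) use longer cycles of fixed length, which on random graphs still requires polynomial degree. Maunu and Lerman (2023) tolerate a fraction $1/(D(D-1)+2)$ over $SO(D)$, given a good initialization. Huang and Guibas (2013) give a deterministic guarantee for a semidefinite program over permutations. Wang and Singer (2013) and Ling (2020) study random corruption.

**Real labels.** Besides the work of Agarwal et al. (2020), Ma and Olshevsky (2020) connect rank-one matrix completion to resilient consensus. Below $1/4$, $\ell_1$ regression (Osting et al., 2013) is a natural alternative, and we do not claim that ours is the shortest route in that special case.

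**Unique games and decoding.** Synchronization over a finite group is a unique game. Algorithms for such games on expanders (Arora et al., 2008; Kolla, 2011; Barak et al., 2011) have running times that grow with the size of the group. We borrow several ideas from this area:

- We use the label-extended graph, as does Kolla (2011).
- Lemma A.2 adapts the local-to-global correlation argument of Barak et al. (2011), with von Neumann's trace in place of dimension.
- Guessing the labels of a random sample goes back to Arora et al. (1995), and counting solutions through their output probability to Karger (1993).
- Approximate list decoding followed by unique decoding appears in Jeronimo et al. (2021), and local correction on expanders in Sipser and Spielman (1996).

**Pull-based learning.** El Mrini et al. (2025) study decentralized optimization when any two nodes can communicate. We adopt their term "effective adversarial fraction" and, for our final step, their idea that robust aggregation contracts the error. Our $O(1/s)$ bound on the sampling error of $s$ pulls resembles theirs. Here the links to random peers have to be constructed, and all nodes share one sample.

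## 3 Problem Statement

### 3.1 Setting

Let $G=(V,E)$ be a connected simple graph with $n$ nodes, $m$ edges and degrees $d_i$. Let $P$ be its random walk matrix, with stationary distribution $\pi_i=d_i/2m$. We assume that $G$ is a *$\lambda$-expander* for a known $\lambda\in(0,1)$: all eigenvalues of $P$ but the top one lie in $[-\lambda,\lambda]$.

Let $\Gamma$ be a group with identity $\mathrm{id}$. Each edge carries a measurement $y_{ij}=y_{ji}^{-1}\in\Gamma$. An edge is *honest* for a labeling $g\in\Gamma^V$ if $g_i=y_{ij}g_j$. The labelings $(g_i)$ and $(g_ia)$, for $a\in\Gamma$, have the same honest edges and are called *equivalent*.

### 3.2 Threat model

The adversary knows the graph and the true labeling. It may replace measurements arbitrarily, on at most a $\beta$ fraction of the edges at each node.

**Definition 3.1 (Feasibility).** A labeling is *$\beta$-feasible* if each node $i$ has at most $\beta d_i$ edges that are not honest for it.

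Any feasible labeling could be the truth, so the best possible output is the list of all of them. Our analysis needs only a weaker property, stated in terms of the *vote profile* of $g$,
$$v(i,a)=\frac1{d_i}\,\#\{j\sim i:\ y_{ij}g_j=a\}.$$

**Definition 3.2 (Stability).** A labeling $g$ is *$\gamma$-connected* if $v(i,g_i)\ge\gamma$ for all $i$, and every $A\subseteq V$ is joined to $A^c$ by at least $2m\gamma\,\pi(A)\pi(A^c)$ honest edges. It is *$\gamma$-stable* if moreover $v(i,g_i)\ge v(i,a)+\gamma$ for all $i$ and all $a\ne g_i$.

Stability allows most edges to be corrupted, as long as they do not agree on a wrong label.

### 3.3 Computation model

Group elements have unique encodings. Multiplying two elements, comparing two encodings for sorting, real arithmetic and random sampling have unit cost. The measurements are fixed before the algorithm draws its randomness.

## 4 Pull-based Synchronization

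We first describe the algorithm, and then explain why a virtual pull keeps the effective adversarial fraction low.

### 4.1 Algorithm

Given $\gamma\in(0,1]$, set
$$\varepsilon^2=\frac{\gamma^3}{80},\qquad K=\Big\lceil\frac4{\varepsilon^2}\Big\rceil,\qquad \tau=\frac1{3K},\qquad D=3+\frac4{\tau^2},\qquad s=\Big\lceil\frac{2D}{\varepsilon^2}\Big\rceil,$$
$$\rho=\frac{\gamma^2}{16D},\qquad c=\frac{\gamma\rho}4,\qquad T=\Big\lceil\frac1c\Big\rceil,\qquad t=\Big\lceil\frac{\ln n}{2\ln(1/\lambda)}\Big\rceil,\qquad N=Kt.$$
Only $t$ and $N$ depend on the graph. Throughout, we assume
$$\lambda\le10^{-7}\gamma^6. \tag{1}$$
Since $K\le321/\gamma^3$, this implies $\lambda\le\tau^2/2$ and $\lambda\le\gamma^2/16$.

**The lifted walk.** Let $X=V\times\Gamma$, with measure $\mu(i,a)=\pi_i$. From $(i,a)$, the lifted walk chooses a uniform edge $ij$ and moves to $(j,y_{ji}a)$. It is reversible for $\mu$, so its operator
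$$(Wf)(i,a)=\frac1{d_i}\sum_{j\sim i}f(j,y_{ji}a)$$
is a self-adjoint contraction of $L^2(\mu)$. We write $\|\cdot\|$ for the norm of this space and $\delta_u=\mathbf 1_{\{u\}}/\mu(u)$.

**The virtual pull.** Define the polynomial
$$q(x)=x\sum_{k=t}^{N}\binom Nk x^{2k}(1-x^2)^{N-k}=\sum_{\ell=0}^{2N+1}q_\ell x^\ell .$$
For each $\ell$, run $M=9^Nn$ independent lifted walks of length $\ell$ from $u\in X$. If they end at $w_{\ell,1},\dots,w_{\ell,M}$, set
$$\mathrm{Pull}(u)=\sum_{\ell}\frac{q_\ell}{M}\sum_{k=1}^M\delta_{w_{\ell,k}}.$$
This is a finitely supported function on $X$. Its restriction to $\{i\}\times\Gamma$ is the signed vote that node $i$ pulls from $u$.

> **Algorithm 1: one trial of PullSync**
>
> 1. **Seed.** Draw $r\sim\pi$. Set $h=\mathrm{Pull}(r,\mathrm{id})$ and $U=\{h\ge\gamma/4\}$. Abort if $U=\emptyset$ or $\mu(U)>\rho^{-2}$.
> 2. **Spread.** Repeat $T$ times: $U\leftarrow U\cup\{W\mathbf 1_U\ge c\}$.
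> 3. **Pull.** Draw $u_1,\dots,u_s\in U$ independently, with probabilities proportional to $\mu$. Set $\bar h=\frac1s\sum_k\mathrm{Pull}(u_k)$.
> 4. **Decide.** Let $x_i$ maximize $\bar h(i,\cdot)$ over its support, with $x_i=\mathrm{id}$ if the support is empty.
> 5. **Aggregate.** Repeat $4t$ times, for all $i$ in parallel: replace $x_i$ by a most frequent value among $y_{ij}x_j$, $j\sim i$. Output $x$.

### 4.2 Effective adversarial fraction

A walk of length $\ell$ may be entirely honest with probability only $(1-\beta)^\ell$. Reaching a random peer at degree $d$ takes $\ell\gtrsim\log n/\log d$ steps. The effective adversarial fraction of a forwarded message therefore tends to one when $\beta\gg\log d/\log n$, which is the barrier met by Agarwal et al. (2020).

A single hop from a correctly labeled random peer has the desired mean $v$. However, it reaches only $d$ nodes, and its second moment is about $n/d$. The virtual pull keeps this mean and removes the dependence on $n$.

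**Lemma 4.1 (Virtual pull).** *Let $g$ be any labeling, with vote profile $v$. If $r\sim\pi$ and $h=\mathrm{Pull}(r,g_r)$, then*
$$\|\mathbb E h-v\|\le\varepsilon\qquad\text{and}\qquad\mathbb E\|h\|^2\le D.$$

For a $\beta$-feasible labeling, $v$ gives wrong labels a total weight of at most $\beta$ at each node. A constant number of correctly labeled peers thus lets most nodes decide correctly. Steps 1 and 2 serve to find such peers with constant probability.

## 5 Theoretical Analysis

All proofs are in Appendix A.

### 5.1 Single trial

Let $\Lambda=\rho^{-2}(1+1/c)^T$ and $\omega=\rho\,(2\Lambda)^{-s}$, so that $1/\omega=\exp(\mathrm{poly}(1/\gamma))$.

**Lemma 5.1 (Learning the votes).** *Let $g$ be $\gamma$-connected. With probability at least $\omega$, the trial does not abort and $\|\bar h-v\|^2\le\gamma^3/8$, where $v$ is the vote profile of a labeling equivalent to $g$.*

Lemmas 4.1 and 5.1 also hold when $G$ has parallel edges, each with its own measurement, with neighbors counted with multiplicity. The next lemma shows that each aggregation round shrinks the set of wrong nodes.

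**Lemma 5.2 (Single round reduction).** *If $F\subseteq V$ and $\pi(F)\le\gamma/4$, then $F^+=\{i:(P\mathbf 1_F)(i)\ge\gamma/2\}$ satisfies $\pi(F^+)\le\lambda\pi(F)$. Hence, if $\pi(F_0)\le\gamma/4$ and $F_{k+1}\subseteq F_k^+$ for all $k$, then $F_{4t}=\emptyset$.*

### 5.2 Recovery guarantees

**Theorem 5.3.** *Assume (1). For every group and all measurements, there are at most $1/\omega$ inequivalent $\gamma$-stable labelings. For $\xi\in(0,1)$, running $\lceil\omega^{-1}\ln(1/(\omega\xi))\rceil$ trials outputs each of them, up to equivalence, with probability at least $1-\xi$. The total time is at most*
$$C_\gamma\Big(m+n^{1+\frac{600}{\gamma^3\ln(1/\lambda)}}\Big)\ln^2 n\;\ln(2/\xi), \tag{2}$$
*where $C_\gamma$ depends only on $\gamma$.*

**Corollary 5.4.** *Let $\eta\in(0,1/2]$, and assume (1) with $\gamma=\eta$. The following hold for every group.*

1. *If $\beta\le1/2-\eta$, there are at most $\exp(\mathrm{poly}(1/\eta))$ inequivalent $\beta$-feasible labelings. Their exact list is found in time (2) with probability at least $1-\xi$.*
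2. *If $\beta\le1/4-\eta$, this list consists of the true labeling alone.*

**Remark.** For $np\ge2\ln n$, with probability $1-o(1)$ the graph $G(n,p)$ is connected and is a $\lambda$-expander with $\lambda=C/\sqrt{np}$, for an absolute constant $C$ (Hoffman et al., 2021). For fixed $\eta$ and large $n$, condition (1) then holds. With $\xi=1/n$, the time (2) is $m^{1+o(1)}$.

### 5.3 Rank aggregation with noise

Now let $\Gamma=(\mathbb R,+)$ and $\sigma>0$. Call $\theta\in\mathbb R^V$ *$(\beta,\sigma)$-feasible* if each node $i$ has at most $\beta d_i$ edges with $|y_{ij}-\theta_i+\theta_j|>\sigma$. Write $\mathrm{err}(x,\theta)=\min_{b\in\mathbb R}\max_i|x_i-\theta_i-b|$.

**Theorem 5.5.** *Let $\eta\in(0,1/2]$, assume (1) with $\gamma=\eta/5$, and let $\theta$ be $(\beta,\sigma)$-feasible. Given $\beta$, $\eta$ and $\sigma$, in time (2) and with probability at least $1-\xi$, one can compute:*

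1. *if $\beta\le1/2-\eta$, a list of at most $\lceil\omega^{-1}\ln(1/\xi)\rceil$ vectors, one of which has $\mathrm{err}(x,\theta)\le13t\sigma$;*
2. *if $\beta\le1/4-\eta$, a single vector with $\mathrm{err}(x,\theta)\le32t\sigma$.*

In the Bradley–Terry–Luce model, $i$ beats $j$ with probability $e^{\theta_i}/(e^{\theta_i}+e^{\theta_j})$. Suppose that the scores have bounded range and that each uncorrupted edge carries $L\ge C'\ln n$ comparisons. By Hoeffding's inequality, the empirical log-odds are then accurate to $\sigma=O(\sqrt{\ln n/L})$ on all such edges, with high probability. Part 2 therefore closes the gap left by Agarwal et al. (2020), and part 1 goes past their identifiability threshold.

### 5.4 Discussion

Neither threshold can be raised, and the list size must be exponential in $1/\eta$.

**Proposition 5.6.** *Fix $\eta\in(0,1/4]$ and a nontrivial group. Let $G\sim G(n,p)$ with $np\ge C_\eta\ln n$, for a large enough $C_\eta$. With probability $1-o(1)$, there are measurements for which the number of inequivalent $\beta$-feasible labelings is at least:*

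1. *$2$, if $\beta=1/4+\eta$;*
2. *$2^{\lfloor1/(4\eta)\rfloor-1}$, if $\beta=1/2-\eta$ and the group is $\mathbb Z_2$;*
3. *$2^{n-o(n)}$, if $\beta=1/2+\eta$.*

Part 1 is the usual cut obstruction, which Agarwal et al. (2020) give for ranking.

The factor $t$ in Theorem 5.5(2) is also necessary for worst-case noise. If $y\equiv0$, both $\theta\equiv0$ and $\theta_i=\sigma\,\mathrm{dist}(i,i_0)$ are $(0,\sigma)$-feasible. For a suitable $i_0$, any single output has error at least $\sigma\,\mathrm{diam}(G)/4$ on one of them. On the random graphs above, all degrees are $O(np)$, so $\mathrm{diam}(G)=\Omega(t)$.

## 6 Conclusion

Virtual pulls let the nodes of a sparse expander hear from random peers at the corruption level of a single hop. This gives unique recovery below $1/4$ and list recovery below $1/2$, over every group.

Two limitations remain. The constants in (1) and (2) are very large, so the results are asymptotic. We also prove noise tolerance only for real labels: over a general group, honest measurements must be exact.

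## A Proofs

### A.1 Notations

For a labeling $g$, let $S=\{(i,g_i):i\in V\}$. Then $\|\mathbf 1_S\|=1$ and $W\mathbf 1_S=v$. We write $Q=q(W)$.

The functions $b_u=\sqrt{\mu(u)}\,\delta_u$ form an orthonormal basis of $L^2(\mu)$. Let $E_i$ be the projection onto functions supported on $\{i\}\times\Gamma$. Let $\mathcal M$ be the algebra of bounded operators that commute with all right shifts $(i,a)\mapsto(i,aa')$. It contains $W$, the spectral projections of $W$, and every $E_i$. For $Y\in\mathcal M$, set
$$\mathrm{Tr}\,Y=\sum_i\langle b_{i,\mathrm{id}},Yb_{i,\mathrm{id}}\rangle,\qquad\|Y\|_2^2=\mathrm{Tr}(Y^*Y).$$
Write $Y(u;w)=\langle b_u,Yb_w\rangle$. For $Y,Z\in\mathcal M$, shift invariance gives
$$\mathrm{Tr}(YZ)=\sum_{i,j,a}Y(i,\mathrm{id};j,a)\,Z(j,a;i,\mathrm{id})=\sum_{i,j,a}Z(j,\mathrm{id};i,a^{-1})\,Y(i,a^{-1};j,\mathrm{id})=\mathrm{Tr}(ZY).$$
The sums converge absolutely by Cauchy–Schwarz. In particular, $\mathrm{Tr}(YZ)=\mathrm{Tr}(Y^{1/2}ZY^{1/2})\ge0$ when $Y,Z\succeq0$. From the definitions, $\mathrm{Tr}\,E_i=1$ and $\|YZ\|_2\le\|Y\|_{\rm op}\|Z\|_2$.

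We also use the following form of expansion. For $A\subseteq V$ and $\zeta>0$, Chebyshev's inequality gives
$$\pi\{i:(P\mathbf 1_A)(i)\ge\pi(A)+\zeta\}\le\lambda^2\,\pi(A)\pi(A^c)/\zeta^2. \tag{3}$$

### A.2 Useful lemmas

**Lemma A.1.** *We have $\sum_\ell|q_\ell|\le3^N$. For $x\in[-1,1]$,*
$$|q(x)|\le1,\qquad|q(x)-x|\le\varepsilon,\qquad q(x)^2\le x^{2t}+\mathbf 1\{|x|\ge\tau\}.$$

*Proof.* The absolute values of the coefficients sum to at most $\sum_k\binom Nk2^{N-k}=3^N$.

We have $q(x)=x\Pr[B\ge t]$ with $B\sim\mathrm{Bin}(N,x^2)$. This gives the first bound, and the second when $|x|\le\varepsilon$. If $|x|>\varepsilon$, then $Nx^2\ge4t$, so Chebyshev's inequality gives $\Pr[B<t]\le4/(Nx^2)$. Hence $|q(x)-x|\le4/(K\varepsilon)\le\varepsilon$.

Finally, if $|x|<\tau$, then $|q(x)|\le\binom Ntx^{2t}\le(3Kx^2)^t\le|x|^t$. ∎

The next lemma is the reason why no bound depends on the group.

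**Lemma A.2.** *Let $\Pi$ be the spectral projection of $W$ onto $[\tau,1]$ or onto $[-1,-\tau]$. Then $\mathrm{Tr}\,\Pi\le2/\tau^2$.*

*Proof.* Set $Z_i=\Pi E_i\Pi/\pi_i$ and consider the Gram matrix
$$k_{ij}=\mathrm{Tr}(Z_iZ_j)=\frac{\|E_j\Pi E_i\|_2^2}{\pi_i\pi_j}.$$
Let $R=\mathrm{Tr}\,\Pi$ and $H=\sum_i\pi_ik_{ii}$. Both are finite.

With the appropriate sign, $\pm E_iW\Pi E_i\succeq\tau E_i\Pi E_i\succeq0$. Taking the trace against $E_i\Pi E_i$ and applying Cauchy–Schwarz gives
$$\tau\|E_i\Pi E_i\|_2\le\|E_iW\Pi E_i\|_2\le\sum_j\|E_iWE_j\|_{\rm op}\,\|E_j\Pi E_i\|_2 .$$
The block $E_iWE_j$ is $P_{ij}$ times an average of left translations, so its norm on $L^2(\mu)$ is at most $P_{ij}\sqrt{\pi_i/\pi_j}$. Dividing by $\pi_i$ yields
$$\tau\sqrt{k_{ii}}\le\sum_jP_{ij}\sqrt{k_{ij}}.$$
Square, apply Jensen's inequality and average over $i$. Then apply the eigenvalue bound on $P$ to each coordinate of the vectors $Z_i$:
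$$\tau^2H\le\sum_{i,j}\pi_iP_{ij}k_{ij}\le\Big\|\sum_i\pi_iZ_i\Big\|_2^2+\lambda H=R+\lambda H.$$
The last equality uses $\sum_i\pi_iZ_i=\Pi$.

On the other hand, since $\|E_i\|_2=1$,
$$R=\sum_i\mathrm{Tr}(E_i\cdot E_i\Pi E_i)\le\sum_i\|E_i\Pi E_i\|_2=\sum_i\pi_i\sqrt{k_{ii}}\le\sqrt H .$$
Thus $(\tau^2-\lambda)R^2\le R$, and the claim follows from $\lambda\le\tau^2/2$. ∎

**Lemma A.3.** *Suppose that $\lambda\le\eta$. Delete a set of edges containing at most $(1/2-\eta)d_i$ edges at each node $i$. Then every $A\subseteq V$ remains joined to $A^c$ by at least $2m\eta\,\pi(A)\pi(A^c)$ edges.*

*Proof.* The cut has $2m\langle\mathbf 1_A,(I-P)\mathbf 1_A\rangle_\pi\ge2m(1-\lambda)\pi(A)\pi(A^c)$ edges. The number of deleted ones is at most
$$2m(1/2-\eta)\min\{\pi(A),\pi(A^c)\}\le2m(1-2\eta)\,\pi(A)\pi(A^c).$$
Subtract, and use $2\eta-\lambda\ge\eta$. ∎

### A.3 Proof of Lemma 4.1

By reversibility, the endpoint $w$ of an $\ell$-step walk from $u$ satisfies $\mathbb E\delta_w=W^\ell\delta_u$. Therefore
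$$\mathbb E\,\mathrm{Pull}(u)=Q\delta_u. \tag{4}$$
Since $\sum_r\pi_r\delta_{(r,g_r)}=\mathbf 1_S$, we get $\mathbb Eh=Q\mathbf 1_S$. By Lemma A.1, $\|Q\mathbf 1_S-W\mathbf 1_S\|\le\varepsilon$, which is the first claim.

For the second claim, condition on $r$ and split the second moment into the squared mean and the variance. Shift invariance and Lemmas A.1 and A.2 give
$$\sum_r\pi_r\|Q\delta_{(r,g_r)}\|^2=\mathrm{Tr}\,Q^2\le\mathrm{Tr}\,W^{2t}+\frac4{\tau^2}.$$
The trace $\mathrm{Tr}\,W^{2t}$ is a sum of return probabilities of the lifted walk. This walk can return only when its projection to $G$ does, so
$$\mathrm{Tr}\,W^{2t}\le\sum_i(P^{2t})_{ii}\le1+n\lambda^{2t}\le2.$$
The walks are independent and $\|\delta_{(j,a)}\|^2=1/\pi_j$. Hence the average conditional variance is at most
$$\sum_\ell\frac{q_\ell^2}M\sum_{r,j}\frac{\pi_r(P^\ell)_{rj}}{\pi_j}=\frac nM\sum_\ell q_\ell^2\le1.$$
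Adding these bounds gives $\mathbb E\|h\|^2\le3+4/\tau^2=D$. ∎

### A.4 Proof of Lemma 5.1

Steps 1–3 commute with right shifts. Shifting a run by $g_r$, we may analyze a trial that starts from $(r,g_r)$ and compare $\bar h$ with the profile $v$ of $g$ itself. Let $A=\{i:(i,g_i)\in U\}$, a set that grows with $U$.

**Seed.** We have $\langle v,\mathbf 1_S\rangle\ge\gamma$ and $\varepsilon\le\gamma/4$. So Lemma 4.1 gives $\mathbb E\langle h,\mathbf 1_S\rangle\ge3\gamma/4$. By the definition of $U$,
$$\langle h,\mathbf 1_S\rangle\le\gamma/4+\|h\|\sqrt{\pi(A)}.$$
Taking expectations and applying Cauchy–Schwarz gives $\mathbb E\pi(A)\ge\gamma^2/(4D)=4\rho$. As $\pi(A)\le1$, it follows that $\Pr[\pi(A)\ge\rho]\ge3\rho$.

Moreover, $\mathbb E\mu(U)\le16\,\mathbb E\|h\|^2/\gamma^2\le1/\rho$, so $\Pr[\mu(U)>\rho^{-2}]\le\rho$. With probability at least $2\rho$, the trial therefore continues with $\pi(A)\ge\rho$. Fix such an outcome.

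**Spread.** Since $\int W\mathbf 1_U\,d\mu=\mu(U)$, each round multiplies $\mu(U)$ by at most $1+1/c$. At the end, $\mu(U)\le\Lambda$.

Suppose that a round starts with $\rho\le\pi(A)\le1-\rho$. For $i\notin A$, let $f_i$ be the fraction of its edges that are honest and lead to $A$. Then $f_i\le(W\mathbf 1_U)(i,g_i)$, so $i$ joins $A$ whenever $f_i\ge c$. By $\gamma$-connectedness,
$$2c=\frac{\gamma\rho}2\le\sum_{i\notin A}\pi_if_i\le c+\pi\{i\notin A:f_i\ge c\}.$$
The round thus increases $\pi(A)$ by at least $c$. As $Tc\ge1$, we end with $\pi(A)>1-\rho\ge1/2$.

**Pull.** With probability at least $(2\Lambda)^{-s}$, all of $u_1,\dots,u_s$ lie in $S$. Condition on this event. Their nodes are then independent, with law $\pi$ conditioned on $A$. By (4),
$$\mathbb E\bar h=Qf,\qquad\text{where }f=\frac{\mathbf 1_{S\cap U}}{\pi(A)}\quad\text{and}\quad\|f-\mathbf 1_S\|^2=\frac1{\pi(A)}-1\le2\rho\le\varepsilon^2.$$
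Since $\|Q\|_{\rm op}\le1$ and $\|Q\mathbf 1_S-v\|\le\varepsilon$, we get $\|\mathbb E\bar h-v\|\le2\varepsilon$.

By Lemma 4.1, each of the $s$ independent pulls has second moment at most $D/\pi(A)\le2D$. Hence
$$\mathbb E\|\bar h-v\|^2\le4\varepsilon^2+2D/s\le5\varepsilon^2.$$
By Markov's inequality, $\|\bar h-v\|^2\le10\varepsilon^2=\gamma^3/8$ with conditional probability at least $1/2$. The overall probability is at least $2\rho\cdot(2\Lambda)^{-s}\cdot\frac12=\omega$. ∎

### A.5 Proof of Lemma 5.2

Applying (3) with $\zeta=\gamma/4$ gives $\pi(F^+)\le16\lambda^2\pi(F)/\gamma^2\le\lambda\pi(F)$. By induction, $\pi(F_{4t})\le\lambda^{4t}/4\le1/(4n^2)$. Every node has $\pi_i\ge1/n^2$, so $F_{4t}$ is empty. ∎

### A.6 Proof of Theorem 5.3

**One trial.** Let $g$ be $\gamma$-stable, and assume the event of Lemma 5.1. Replace $g$ by the equivalent labeling given there. By Markov's inequality, the set
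$$J=\Big\{i:\ \sum_a\big(\bar h(i,a)-v(i,a)\big)^2\ge\gamma^2/2\Big\}\quad\text{satisfies}\quad\pi(J)\le\gamma/4. \tag{5}$$
Let $i\notin J$. The absolute errors at any two labels sum to less than $\gamma$. By stability, $\bar h(i,g_i)>0$ and $\bar h(i,g_i)>\bar h(i,a)$ for all $a\ne g_i$. So Step 4 sets $x_i=g_i$.

Let $F_k$ be the set of nodes with $x_i\ne g_i$ after $k$ rounds of Step 5, so that $F_0\subseteq J$. If $i\notin F_k^+$, every vote frequency at $i$ in the next round differs from $v(i,\cdot)$ by less than $\gamma/2$. Then $g_i$ is the unique most frequent vote. Hence $F_{k+1}\subseteq F_k^+$, and Lemma 5.2 shows that the output is $g$.

**All solutions.** Each equivalence class of stable labelings is output with probability at least $\omega$. These events are disjoint, so there are at most $1/\omega$ classes. The stated number of trials misses a given class with probability at most $\omega\xi$, and a union bound covers all classes.

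**Running time.** A pull takes $O(N^29^Nn)=O(36^Nn)$ walk steps. Since $K\le321/\gamma^3$ and $\ln36<3.6$,
$$36^N\le36^K\,n^{600/(\gamma^3\ln(1/\lambda))}.$$
A spreading round sends each element of $U$ along each incident edge, which takes $2m\mu(U)\le2m\Lambda$ multiplications. Step 5 takes $O(mt)=O(m\ln n)$ multiplications. Grouping equal elements by sorting costs a further factor $O_\gamma(\ln n)$. This proves (2). ∎

### A.7 Proof of Corollary 5.4

If $g$ is $(1/2-\eta)$-feasible, then $v(i,g_i)\ge1/2+\eta$, and $v(i,a)\le1/2-\eta$ for $a\ne g_i$. Together with Lemma A.3, this shows that $g$ is $\eta$-stable.

Apply Theorem 5.3, and discard infeasible outputs and duplicates. The honest edges of a feasible labeling form a connected graph, so they determine it up to equivalence. Duplicates can therefore be detected by comparing honest edge sets. This proves part 1.

For part 2, let $g$ and $g'$ be inequivalent and $\beta$-feasible. The function $i\mapsto g_i^{-1}g_i'$ is not constant, so it has a level set $A$ with $0<\pi(A)\le1/2$. It takes the same value at both ends of any edge that is honest for both labelings. Every edge leaving $A$ is therefore dishonest for at least one of them, which gives
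$$(1-\lambda)\,\pi(A)/2\le2\beta\,\pi(A).$$
So $\beta\ge(1-\lambda)/4>1/4-\eta$, a contradiction. ∎

### A.8 Proof of Theorem 5.5

Call an edge *accurate* if $|y_{ij}-\theta_i+\theta_j|\le\sigma$.

**Median rounds.** A median round replaces every $x_i$, in parallel, by a median of the values $y_{ij}+x_j$, $j\sim i$. We claim that for all $b\in\mathbb R$ and $R\ge0$,
$$\pi\{i:|x_i-\theta_i-b|>R\}\le\gamma/4\quad\Longrightarrow\quad\mathrm{err}(x,\theta)\le R+4t\sigma\ \text{ after }4t\text{ rounds}. \tag{6}$$
Let $F_k$ be the set of nodes with $|x_i-\theta_i-b|>R+k\sigma$ after $k$ rounds. If $i\notin F_k^+$, the fraction of its edges that are accurate and lead outside $F_k$ exceeds $1-\beta-\gamma/2>1/2$. Its next value is then within $R+(k+1)\sigma$ of $\theta_i+b$. So $F_{k+1}\subseteq F_k^+$, and Lemma 5.2 proves (6).

**Reduction to $\mathbb Z$.** Let $[\cdot]$ denote rounding to the nearest integer, with ties toward zero. Replace each edge by five parallel edges with integer measurements $[y_{ij}/\sigma]+k$, for $k=-2,\dots,2$. This changes neither $P$ nor $\pi$.

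Let $g_i=[\theta_i/\sigma]$. On an accurate edge, the integer $[y_{ij}/\sigma]-g_i+g_j$ has absolute value at most $5/2$, hence at most $2$. This has two consequences:

- One of the five copies is honest for $g$. By Lemma A.3 and $1-\beta\ge\eta$, the labeling $g$ is therefore $(\eta/5)$-connected.
- All five copies vote within $4$ of $g_i$. Hence $\sum_{|a-g_i|\le4}v(i,a)\ge1/2+\eta$ for every $i$.

**Part 1.** Run Steps 1–3 on this instance with $\gamma=\eta/5$. Let $a_i\in\mathbb Z$ maximize the window sum $\sum_{|a-a_i|\le4}\bar h(i,a)$. Set $x_i=\sigma a_i$ and perform $4t$ median rounds.

With probability at least $\omega$, Lemma 5.1 gives (5), after shifting $g$ by an integer and $\theta$ by the same multiple of $\sigma$. Suppose that $|a_i-g_i|>8$. The windows around $a_i$ and $g_i$ are then disjoint. Under $v$, the second outweighs the first by at least $2\eta$, whereas under $\bar h$ it does not outweigh it. Cauchy–Schwarz over these 18 labels gives
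$$\sum_a\big(\bar h(i,a)-v(i,a)\big)^2\ge\frac{4\eta^2}{18}\ge\frac{\gamma^2}2,$$
so $i\in J$. Outside $J$ we therefore start with $|x_i-\theta_i|\le9\sigma$, and (6) gives a final error of at most $(9+4t)\sigma\le13t\sigma$. Repeating the trial $\lceil\omega^{-1}\ln(1/\xi)\rceil$ times proves part 1.

**Part 2.** A vector with error at most $13t\sigma$ is $(\beta,27t\sigma)$-feasible. Choose any $(\beta,27t\sigma)$-feasible vector $x$ from the list, and let $z=x-\theta$. At each node, at least a $1-2\beta\ge1/2+2\eta$ fraction of the edges satisfy $|z_i-z_j|\le28t\sigma$.

Let $b$ be a median of $z$ under $\pi$, and let $A=\{z>b\}$, so that $\pi(A)\le1/2$. A node with $z_i>b+28t\sigma$ has $(P\mathbf 1_A)(i)\ge1/2+2\eta$. By (3), these nodes have total mass at most $\lambda^2/(16\eta^2)$. The lower tail is symmetric, so
$$\pi\{i:|z_i-b|>28t\sigma\}\le\frac{\lambda^2}{8\eta^2}\le\frac\gamma4.$$
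By (6), a further $4t$ median rounds give error at most $32t\sigma$. All additional steps fit within (2). ∎

### A.9 Proof of Proposition 5.6

In each construction, the edges and their measurements are independent. Suppose that a fixed labeling has at most $(\beta-\eta+o(1))np$ dishonest edges in expectation at every node. For $C_\eta$ large, Chernoff bounds show that with probability $1-O(1/n)$, every node has degree at least $(1-\eta/4)np$ and at most $(\beta-\eta/2)np$ dishonest edges. The labeling is then $\beta$-feasible.

Fix $a\ne\mathrm{id}$. For a set $A$ of size $\lfloor n/2\rfloor$, let $g^A$ equal $a$ on $A$ and $\mathrm{id}$ elsewhere.

1. Fix $A$. On each edge, toss a fair coin to choose between the measurement of $g^A$ and that of the constant labeling. These differ only across the cut. Each of the two labelings therefore has $(1/4+o(1))np$ dishonest edges in expectation at every node.

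2. Split $V$ into $k=\lfloor1/(4\eta)\rfloor$ nearly equal blocks. Put $\mathrm{id}$ on edges within a block, and uniform elements of $\mathbb Z_2$ on the others. A labeling that is constant on each block has $(1/2-1/(2k)+o(1))np\le(1/2-2\eta+o(1))np$ dishonest edges in expectation at every node. A union bound covers all $2^k$ such labelings, which form $2^{k-1}$ classes.

3. Put $\mathrm{id}$ on every edge. Each $g^A$ has $(1/2+o(1))np$ dishonest edges in expectation at every node, so it is feasible with probability $1-O(1/n)$. By Markov's inequality, with probability $1-o(1)$ at least half of these $\binom n{\lfloor n/2\rfloor}$ labelings are feasible. Each equivalence class contains at most two of them. ∎
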